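\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Lower bounds for the adaptive cubic regularization method for computing Z-eigenvalues of hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Chang and Zhu studied the global convergence of ACRCET, an adaptive cubic regularization method for eigenvalues of even order symmetric tensors. We bound from below the number of iterations it needs to reduce the gradient norm to $\epsilon$ in the Z-eigenvalue case. Our examples are adjacency tensors of 4-uniform hypergraphs, scaled to spectral norm one, with prescribed initial points. The iteration counts below hold up to logarithmic factors. Suppose first that the regularization parameter $\sigma_k$ has a fixed positive lower bound. Then a hypergraph with $O(\log^{10}(1/\epsilon))$ vertices forces $\epsilon^{-3/2}$ iterations with exact or Krylov subspace steps, and it admits a run of $\epsilon^{-2}$ iterations whose steps satisfy the Cauchy condition. These exponents match the upper bounds for exact steps and for the Cauchy condition, respectively. Our main result removes the lower bound on $\sigma_k$. On a hypergraph of size polynomial in $1/\epsilon$, the method with exact steps needs $\epsilon^{-3/2}$ iterations under every update rule with $\sigma_{k+1}\ge\min\{\gamma_0\sigma_k,\sqrt\epsilon\}$, where $\gamma_0\in(0,1)$ is any constant. Hence no such rule improves the exponent $3/2$ by exploiting the polynomial structure of the problem.

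\section{Introduction}
Qi \cite{Qi} and Lim \cite{Lim} introduced eigenvalues of tensors in 2005. The Z-eigenvectors of a symmetric tensor are the stationary points of a homogeneous polynomial on the unit sphere, so they can be computed by local optimization. Examples are the shifted power method \cite{KM} and, for tensors arising from hypergraphs, the quasi-Newton method of \cite{CCQ}. Chang and Zhu \cite{CZ} proposed the method ACRCET, which combines a cubic model with a curvilinear search based on the Cayley transform. Their convergence theorem states that the gradients tend to zero, and gives no rate. In their experiments on hypergraphs, a run takes fewer than twenty iterations on average. We ask how good a rate can be proved.

Cubic regularization goes back to Griewank \cite{Gr}. For functions with a Lipschitz Hessian it finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ iterations \cite{NP,CGT2}, also on manifolds \cite{ABBC,ZZ}. If only the Cauchy condition is imposed on the steps, the bound is $O(\epsilon^{-2})$ \cite{CGT2}. Cartis, Gould and Toint \cite{CGT10,CGT17} showed that the exponent $3/2$ is sharp, using univariate functions built by piecewise Hermite interpolation. Carmon et al.\ \cite{CDHS} proved that it is optimal among all algorithms for this function class in high dimension.

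These examples do not settle the question for tensors. There the domain is compact, and the objective is a single polynomial whose derivatives of every order are bounded. Additional smoothness is known to help. With a Lipschitz third derivative, third order regularization needs $O(\epsilon^{-4/3})$ iterations \cite{BGMST}, and the lower bound of \cite{CDHS} drops to the same order. The recent lower bounds of order $\epsilon^{-5/3}$ for very smooth functions \cite{Zhou,Zhang} concern first order methods only. For convex problems, a regularized Newton method adapts to a Lipschitz third derivative by itself \cite{DMN}. Since ACRCET allows its regularization parameter $\sigma_k$ to tend to zero, one may hope for a similar gain. For instance, on a slope of size $\epsilon$ the value $\sigma_k=\epsilon^{1/3}$ gives steps of length $\epsilon^{1/3}$, which is what the rate $\epsilon^{-4/3}$ requires.

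We prove the following lower bounds, up to logarithmic factors. They hold for normalized adjacency tensors of 4-uniform hypergraphs, with prescribed initial points and in exact arithmetic (Theorem \ref{T:main}).
\begin{itemize}
\item If $\sigma_k$ has a fixed positive lower bound, then $\epsilon^{-3/2}$ iterations are needed with exact or Krylov subspace steps, and the Cauchy condition permits $\epsilon^{-2}$ iterations. The hypergraph has $n=O(\log^{10}(1/\epsilon))$ vertices, so the number of iterations is exponential in $n^{1/10}$.
\item With exact steps, $\epsilon^{-3/2}$ iterations are needed under every update rule such that
\begin{equation}\label{rule}
\sigma_{k+1}\ge\min\{\gamma_0\sigma_k,\sqrt\epsilon\}\qquad\text{for a fixed }\gamma_0\in(0,1).
\end{equation}
Thus $\sigma_k$ may drop to $\sqrt\epsilon$ at once, and may then decrease geometrically without any lower bound. One hypergraph, of size polynomial in $1/\epsilon$, works for all these rules.
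\end{itemize}
To our knowledge, the second statement is the first lower bound with exponent $3/2$ for cubic regularization with a parameter that is free to vanish, on functions with uniformly bounded higher derivatives.

The first example is a quartic polynomial with an exponentially long valley. It is a rotation invariant relative of Nesterov's Chebyshev--Rosenbrock function, on which Jarre \cite{Ja} proved that piecewise linear descent paths need exponentially many segments; see also \cite{CGT13}. The idea of doubling a frequency repeatedly comes from that function. For the second example we line the valley with small saddle points. An exact step must shift the Hessian until it is positive semidefinite, so a single unresolved saddle keeps the step along the valley short, even when $\sigma_k$ is small. An iteration can resolve only a few saddles, and new ones appear faster than that. Delays caused by exponentially small unstable coordinates were used for gradient descent by Du et al.\ \cite{Du}.

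Section 2 recalls the algorithm and its upper bounds. The valley is constructed in Section 3. In Section 4 we prove the lower bounds for general fourth order tensors, and in Section 5 we transfer them to hypergraphs. Section 6 contains concluding remarks.

\section{Preliminary}
Let $\A$ be a real symmetric tensor of even order $r$ and dimension $n$. As usual, $\A\x^r$, $\A\x^{r-1}$ and $\A\x^{r-2}$ are the scalar, the vector and the matrix obtained by contracting $\A$ with $\x$. Vector norms are Euclidean and matrix norms are spectral. The spectral norm of $\A$ is $\|\A\|=\max_{\|\x\|=1}|\A\x^r|$. By Banach's theorem \cite{Ba}, it equals the maximum of the multilinear form of $\A$ over $r$ unit vectors. We write $|\A|$ for the tensor of absolute values of the entries.

\begin{Definition}[Z-eigenvalue \cite{Qi}]
A real number $\lambda$ is a Z-eigenvalue of $\A$ if $\A\x^{r-1}=\lambda\x$ for some real unit vector $\x$.
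\end{Definition}

Put $f(\x)=\A\x^r/\|\x\|^r$. At a unit vector $\x$, with $P=I-\x\x^T$, the gradient and the projected Hessian are
\begin{equation}\label{gB}
\g=r\big(\A\x^{r-1}-f(\x)\x\big),\qquad B=P\big(r(r-1)\A\x^{r-2}-rf(\x)I\big)P .
\end{equation}
They coincide with the Riemannian gradient and Hessian of $f$ on the sphere. For $\p\perp\x$, the Cayley transform used in \cite{CZ} moves $\x$ to
\[
R_\x(\p)=\frac{(4-\|\p\|^2)\x+4\p}{4+\|\p\|^2}.
\]

ACRCET has parameters $0<\gamma_1<1<\gamma_2\le\gamma_3$, $0<\eta_1\le\eta_2<1$ and $\sigma_0>0$. At iteration $k$ it chooses a trial step $\p_k$ for the model
\[
m_k(\p)=f_k+\g_k^T\p+\tfrac12\p^TB_k\p+\tfrac13\sigma_k\|\p\|^3 .
\]
It sets $\x_{k+1}=R_{\x_k}(\alpha_k\p_k)$, where $\alpha_k$ is the largest of $1,\gamma_1,\gamma_1^2,\dots$ such that
\[
\rho_k=\frac{f_k-f(R_{\x_k}(\alpha_k\p_k))}{m_k(0)-m_k(\alpha_k\p_k)}\ge\eta_1 .
\]
We call the iteration \emph{full} if $\alpha_k=1$. After a full iteration, $\sigma_{k+1}\le\sigma_k$ if $\rho_k>\eta_2$, and $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$ otherwise. After any other iteration, $\sigma_{k+1}\in[\gamma_2\sigma_k,\gamma_3\sigma_k]$. We always assume $\sigma_k>0$, and we denote by $k_\epsilon$ the first index with $\|\g_k\|\le\epsilon$.

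\begin{Definition}
A trial step is \emph{admissible} if $\p_k\perp\x_k$, $\g_k^T\p_k\le0$, and it satisfies the Cauchy condition $m_k(\p_k)\le\min_{t\ge0}m_k(-t\g_k)$. It is a \emph{Krylov step} if it minimizes $m_k$ over ${\rm span}\{\g_k,B_k\g_k,\dots,B_k^j\g_k\}$ for some $j\ge0$. It is \emph{exact} if it minimizes $m_k$ over $\R^n$.
\end{Definition}

Krylov steps, which are used in the experiments of \cite{CZ}, and exact steps are admissible. By \cite[Theorem 3.1]{CGT1}, a step is exact if and only if
\begin{equation}\label{opt}
(B_k+\lambda_kI)\p_k=-\g_k,\qquad B_k+\lambda_kI\succeq0,\qquad\lambda_k=\sigma_k\|\p_k\| .
\end{equation}
The next two statements adapt the standard analysis of \cite{CGT2,ABBC} to the curvilinear search.

\begin{Lemma}\label{L:basic}
Let $\|\A\|\le1$ and let the steps be admissible. There are $c_0,\sigma_{\max}>0$, depending only on $r$ and the parameters, with the following properties.
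\begin{enumerate}
\item[(a)] The values $f_k$ decrease and $\sigma_k\le\sigma_{\max}$. As long as $\sigma_k\ge\tau$, where $\tau\in(0,1]$, any $K=O(\log(2/\tau))$ consecutive iterations include a full one.
\item[(b)] A full iteration has $f_k-f_{k+1}\ge\eta_1(m_k(0)-m_k(\p_k))\ge c_0\|\g_k\|^2$.
\item[(c)] An exact step gives $f_k-f_{k+1}\ge\frac{\eta_1}{6}\lambda_k\|\alpha_k\p_k\|^2$. If the iteration is also full, then $\|\p_k\|^2\ge c_0\|\g_{k+1}\|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We have $R_\x(\p)=\x+\p-\frac12\|\p\|^2\x+O(\|\p\|^3)$, and $R_\x$ is conformal with factor $4/(4+\|\p\|^2)$. Hence there is $L=L(r)$ such that, for all $\p\perp\x$,
\begin{equation}\label{taylor}
\begin{split}
|f(R_\x(\p))-f(\x)-\g^T\p-\tfrac12\p^TB\p|&\le L\|\p\|^3,\\
\|\nabla f(R_\x(\p))\|&\le\|\g+B\p\|+L\|\p\|^2 .
\end{split}
\end{equation}
For $\|\p\|\le1$ this is Taylor's theorem. For $\|\p\|>1$ it holds because $f$, $\g$ and $B$ are bounded.

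Since $\g_k^T\p_k\le0$, we have $m_k(0)-m_k(\alpha\p_k)\ge\alpha^2(m_k(0)-m_k(\p_k))>0$ for $\alpha\in(0,1]$. So the search terminates and $f_k$ decreases. If $\sigma_k\ge3L$, the iteration is full with $\rho_k\ge1$. An iteration that is not full multiplies $\sigma_k$ by at least $\gamma_2$. This proves (a) with $\sigma_{\max}=\max\{\sigma_0,3\gamma_3L\}$.

For (b), compare $\p_k$ with $-t\g_k$ for a small constant $t$. For (c), \eqref{opt} gives
\[
m_k(0)-m_k(\alpha\p_k)=\big(\alpha-\tfrac{\alpha^2}2\big)\p_k^T(B_k+\lambda_kI)\p_k+\big(\tfrac12-\tfrac\alpha3\big)\lambda_k\|\alpha\p_k\|^2 ,
\]
and for a full iteration \eqref{taylor} gives $\|\g_{k+1}\|\le(\sigma_{\max}+L)\|\p_k\|^2$.
\end{proof}

\begin{Proposition}\label{P:upper}
Let $\|\A\|\le1$ and $\sigma_k\ge\sigma_{\min}$ for a fixed $\sigma_{\min}>0$. Then $k_\epsilon=O(\epsilon^{-2})$ with admissible steps and $k_\epsilon=O(\epsilon^{-3/2})$ with exact steps, uniformly in $n$.
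\end{Proposition}
\begin{proof}
A fixed fraction of the iterations are full. While $k+1<k_\epsilon$, each of them decreases $f$ by a constant multiple of $\epsilon^2$, or of $\epsilon^{3/2}$ for exact steps. Finally, $|f|\le1$.
\end{proof}

\section{A quartic polynomial with a long valley}
From now on $r=4$, $q$ is a large even integer, and $\delta=2^{-q}$. We write $a\lesssim b$ if $a\le q^Cb$ for an absolute constant $C$ and all large $q$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $\tO(b)$ for a quantity whose norm is $\lesssim b$.

We also use a power of two $\Lambda\in[q^{C_*},2q^{C_*})$. None of the finitely many exponents $C$ below depends on $C_*$, and we take $C_*$ to be an absolute constant much larger than all of them. Thus $\tO(1/\Lambda)$ is small, while any positive power of $\delta$ is eventually smaller than any power of $1/\Lambda$. How large $q$ must be may depend on $C_*$ and on the parameters of the algorithm.

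\subsection{Even polynomials as tensors}
Let $F=F_4+F_2+F_0$ be an even polynomial in $\bv$, where $F_j$ is homogeneous of degree $j$. We add one variable, put $\x=(\bv,t)$, and define the symmetric tensor $\F$ of $F$ by
\[
\F\x^4=F_4(\bv)+F_2(\bv)\|\x\|^2+F_0\|\x\|^4 .
\]
Then $f(\x)=F(\bv)$ on the sphere. Let $\|F\|_+$ be the maximum over the unit ball of the polynomial obtained by taking absolute values of the coefficients of $F$. Clearly $\|\F\|\le\|\,|\F|\,\|\le\|F\|_+$.

All our iterates will have $\|\bv\|\le1/2$ and $t>0$. A tangent vector $\p$ is then determined by its $\bv$-part $\bar\p$. With $M=I+\bv\bv^T/t^2$ and $\mu=\bv^T\nabla F$, we have
\begin{equation}\label{chart}
\|\p\|^2=\bar\p^TM\bar\p,\qquad\g^T\p=\nabla F^T\bar\p,\qquad\p^TB\p=\bar\p^T(\nabla^2F-\mu M)\bar\p .
\end{equation}
Since $I\preceq M\preceq2I$, it follows that $\frac12\|\nabla F\|\le\|\g\|\le\|\nabla F\|$.

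\subsection{The valley}
Let $\y=(h,z_0,\dots,z_q)\in\R\times\mathbb C^{q+1}=\R^{2q+3}$, and define
\begin{align*}
V(\y)&=(h^2-q^{-2})^2+\sum_{j=0}^q(|z_j|^2-q^{-2})^2+\sum_{j=0}^{q-1}|hz_j-z_{j+1}^2|^2,\\
G(\y)&=q^{-1}\big(V(\y)+q^{-8}h\operatorname{Re}z_q\big).
\end{align*}
These polynomials are even, with $\|V\|_+=O(1)$ and $\|G\|_+=O(1/q)$.

Let $U_s=e^{s\Omega}$ be the rotation that fixes $h$ and multiplies $z_j$ by $e^{\mathrm{i}s/2^j}$. It leaves $V$ invariant, and $\|\Omega\|=1$. Therefore
\begin{equation}\label{killing}
\nabla G(\y)^T\Omega\y=-q^{-9}\delta\,h\operatorname{Im}z_q\qquad\text{for all }\y .
\end{equation}
Let $\Sigma$ be the hyperplane $\operatorname{Im}z_0=0$. Let $\Sigma_0$ be the open ball in $\Sigma$ with centre $\bb_*=q^{-1}(1,\dots,1)$ and radius $q^{-3}$. Put
\[
Y=\{U_s\bb:\ 1/\delta\le s\le2/\delta,\ \bb\in\Sigma_0\},\qquad s_0=3/(2\delta).
\]
Points of $Y$ have norm at most $1/4$.

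\begin{Lemma}\label{L:valley}
The function $\bb\mapsto G(U_s\bb)$ has a unique minimizer $\bb(s)$ in $\Sigma_0$, and $\|\bb'(s)\|\lesssim\delta$. Put $\bc(s)=U_s\bb(s)$ and $\Gamma(s)=G(\bc(s))$.
\begin{enumerate}
\item[(a)] If $\y=U_s\bb$ and $\y^*=U_{s^*}\bb^*$ are as in the definition of $Y$, then
\[
\min\{1,|s-s^*|\}\lesssim\operatorname{dist}(\y,\R\y^*).
\]
In particular, $s=s(\y)$ is determined by $\y$. If $|s-s_0|\le1/(4\delta)$, then $Y$ contains the ball of radius $q^{-5}$ around $\bc(s)$.
\item[(b)] For $\y\in Y$ put $s=s(\y)$, $\bd=\y-\bc(s)$ and $d=\|\bd\|$. Then
\begin{gather*}
-\Gamma'(s)\asymp\delta,\qquad G(\y)-\Gamma(s)\asymp d^2,\qquad\nabla G(\y)^T\bd\gtrsim d^2,\\
\|\nabla G(\y)\|\ge2q^{-11}\delta,\qquad\|\nabla G(\y)\|\asymp\delta+d,\\
\nabla G(\y)=\nabla^2G(\y)\bd+\tO(\delta+d^2),\qquad\nabla^2G(\y)\succeq-\tO(\delta+d)I .
\end{gather*}
\end{enumerate}
\end{Lemma}
\begin{proof}
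All the squares in $V$ vanish at $\bb_*$. So the Hessian form of $V$ at $\bb_*$ is
\[
2q^{-2}\Big(4\dot h^2+4\sum_j(\operatorname{Re}\dot z_j)^2+\sum_j|\dot h+\dot z_j-2\dot z_{j+1}|^2\Big).
\]
If $\operatorname{Im}\dot z_0=0$, the triangle inequality gives $\sum_j(\operatorname{Im}\dot z_j-2\operatorname{Im}\dot z_{j+1})^2\ge\sum_j(\operatorname{Im}\dot z_j)^2$. Hence this form is at least $2q^{-2}\|\dot\y\|^2$ on $\Sigma$. The third derivatives of $V$ are $O(1)$ on the unit ball. It follows that
\[
qG(U_s\bb)=V(\bb)+q^{-8}h\operatorname{Re}(e^{\mathrm{i}\delta s}z_q)
\]
is $q^{-2}$-strongly convex on $\Sigma_0$, with a minimizer within $O(q^{-6})$ of $\bb_*$. The implicit function theorem gives $\|\bb'\|\lesssim\delta$.

(a) On $\Sigma_0$, each $z_j$ has modulus $(1+o(1))/q$ and argument $o(1)$, and $z_0$ has argument $0$. If $|s-s^*|\le1$, the $z_0$-coordinates of $\y$ and $\y^*$ form the angle $|s-s^*|$. Otherwise choose $j\le q$ with $2^{-j}|s-s^*|\in(1/2,1]$. The $z_j$-coordinates then form an angle in $[0.4,1.1]$. This proves the inequality.

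If $\|\y-\bc(s)\|\le q^{-5}$, then $U_{-s^*}\y\in\Sigma$ for some $s^*=s+O(q^{-4})$. This point is within $O(q^{-4})$ of $\bb_*$, so $\y\in Y$.

(b) On $Y$ we have $h\operatorname{Im}z_q\ge q^{-2}/2$. Hence \eqref{killing} gives $\|\nabla G\|\ge2q^{-11}\delta$. The vector $\nabla G(\bc(s))$ is normal to $U_s\Sigma$, and the component of $\Omega\y$ normal to $U_s\Sigma$ has length $|z_0|\asymp1$. So \eqref{killing} also gives $-\Gamma'(s)\asymp\delta$ and $\|\nabla G(\bc(s))\|\lesssim\delta$. The two estimates by $d^2$ follow from strong convexity on $U_s\Sigma_0$. Together with Taylor's theorem, these facts give the remaining estimates for $\nabla G(\y)$.

Differentiating \eqref{killing} yields $\|\nabla^2G(\y)\Omega\y\|\lesssim\delta+d$. Every unit vector has the form $\tO(1)\Omega\y+\mathbf{w}$ with $\mathbf{w}\in U_s\Sigma$, and $\mathbf{w}^T\nabla^2G(\y)\mathbf{w}\ge0$. This proves the last estimate.
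\end{proof}

\section{Complexity analysis}
The valley has length about $1/\delta$, and the gradient is $\gtrsim\delta$ throughout it. So it suffices to show that the iterates stay close to the curve $\bc$ and move slowly along it. For an iterate whose $\y$-part $\y_k$ lies in $Y$, we put
\[
s_k=s(\y_k),\qquad e_k=f_k-\Gamma(s_k).
\]
By Lemma \ref{L:valley}(b),
\begin{equation}\label{excess}
e_{k+1}\le e_k-(f_k-f_{k+1})+\tO(\delta|s_{k+1}-s_k|).
\end{equation}
The following observation will keep $e_k$ small.

\begin{Lemma}\label{L:seq}
Let $E,\iota>0$, $e_0\le E/2$ and $K\iota\le E/2$. Suppose that the iterations $0,\dots,k$ have three properties: each raises $e$ by at most $\iota$; any $K$ consecutive ones include a full one; and a full one that starts with $e\ge E/2$ lowers $e$ by at least $K\iota$. Then $e_{k+1}\le E$.
\end{Lemma}
\begin{proof}
By induction, $e\le E/2+\iota$ right after each full iteration, and $e\le E/2+K\iota$ until the next one.
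\end{proof}

\subsection{A parameter that is bounded away from zero}
In this subsection $F=G$ and $\bv=\y$. Let $\y\in Y$ with $d\le\delta^{2/3}$, and let $\hat\bd$ be the tangent vector with $\bv$-part $\bd$. From \eqref{chart} and Lemma \ref{L:valley}(b) we obtain
\begin{equation}\label{Bprime}
B':=B+\sqrt\delta I\succeq0,\qquad\g=B'\hat\bd+\tO(\delta),\qquad\hat\bd^TB'\hat\bd\lesssim d^2 .
\end{equation}
We start from $\y_0=\bc(s_0)+\Lambda\delta\,\mathbf{e}_h$, where $\mathbf{e}_h$ is the unit vector of the coordinate $h$.

\begin{Theorem}\label{T:floor}
Apply ACRCET to the tensor of $G$ from this initial point, and let $q$ be large.
\begin{enumerate}
\item[(a)] If the steps are admissible and $\sigma_k\ge\sigma_{\min}$ for a fixed $\sigma_{\min}>0$, then $\|\g_k\|\ge q^{-11}\delta$ for all $k\le\delta^{-3/2}/\Lambda^2$.
\item[(b)] There is a run with admissible steps and $\sigma_k=\sigma_0$ such that $\|\g_k\|\ge q^{-11}\delta$ for all $k\le\delta^{-2}/\Lambda^4$.
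\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Put $E=\Lambda^3\delta^{3/2}$. We show by induction that $\y_k\in Y$, $|s_k-s_0|\le1/(4\delta)$ and $e_k\le E$. The gradient bound then follows from Lemma \ref{L:valley}(b). Initially $e_0\lesssim\Lambda^2\delta^2$.

The induction hypothesis gives $d^2\lesssim E$, so \eqref{Bprime} applies. From $m_k(\p_k)\le m_k(0)$ we get
\begin{align*}
\tfrac13\sigma_{\min}\|\p_k\|^3&\le-\hat\bd^TB'\p_k-\tfrac12\p_k^TB'\p_k+\tO(\delta)\|\p_k\|+\sqrt\delta\|\p_k\|^2\\
&\le\tfrac12\hat\bd^TB'\hat\bd+\tO(\delta)\|\p_k\|+\sqrt\delta\|\p_k\|^2 .
\end{align*}
Thus $\|\p_k\|\lesssim E^{1/3}=\Lambda\sqrt\delta$. By Lemma \ref{L:valley}(a), $\y_{k+1}\in Y$ and $|s_{k+1}-s_k|\lesssim\Lambda\sqrt\delta$. Summing gives $\delta|s_{k+1}-s_0|\lesssim1/\Lambda$.

By \eqref{excess}, an iteration raises $e$ by at most $\tO(E/\Lambda^2)$. By Lemma \ref{L:basic}(b), a full iteration has $f_k-f_{k+1}\gtrsim\|\g_k\|^2\gtrsim d^2\gtrsim e_k$. Lemma \ref{L:seq} with $K=O(1)$ now gives $e_{k+1}\le E$.

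(b) Put $s_k=s_0+k\Lambda^3\delta$ and $\y_k=\bc(s_k)+\Lambda\delta\,\mathbf{e}_h\in Y$. Let $\p_k$ be the tangent vector with $R_{\x_k}(\p_k)=\x_{k+1}$. Then $\|\p_k\|\lesssim\Lambda^3\delta$. Since $0\le e_k\lesssim\Lambda^2\delta^2$, we have $f_k-f_{k+1}\gtrsim\Lambda^3\delta^2$. By \eqref{taylor}, the model decrease differs from $f_k-f_{k+1}$ by $\tO(\Lambda^9\delta^3)$. So the step is accepted with $\alpha_k=1$, and we may keep $\sigma_{k+1}=\sigma_k$. Since $B_k\succeq-\sqrt\delta I$, this model decrease also forces $\g_k^T\p_k<0$.

It remains to check the Cauchy condition. We have $\|\g_k\|\asymp d=\Lambda\delta$, so \eqref{Bprime} gives $\g_k^TB'\hat\bd\ge\|\g_k\|^2/2$. The Cauchy--Schwarz inequality for $B'$ gives $\g_k^TB'\g_k\gtrsim\|\g_k\|^2$, and hence $\g_k^TB_k\g_k\gtrsim\|\g_k\|^2$. The model decrease along $-\g_k$ is therefore at most
\[
\|\g_k\|^4/(2\g_k^TB_k\g_k)\lesssim\Lambda^2\delta^2 ,
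\]
which is less than the model decrease at $\p_k$.
\end{proof}

\subsection{A parameter that is free to vanish}
We now add the saddle points. In this subsection
\[
\ell=\frac{\sqrt\delta}{\Lambda^2},\qquad w=\frac1{\Lambda^4},\qquad E=\frac{\delta}{\Lambda^6},\qquad N=\frac1{\Lambda\sqrt\delta},\qquad\tau=q^{-7}\sqrt\delta .
\]
These values satisfy
\begin{equation}\label{scales}
\sqrt E=\ell/\Lambda,\qquad E/w=\delta/\Lambda^2,\qquad N\ell^3=E/\Lambda,\qquad w/\ell=N/\Lambda .
\end{equation}

For $a=0,1,\dots,1/(\delta w)$ put $\bar s_a=1/\delta+aw$. Divide $\bc(\bar s_a)$ by its $h$-coordinate, round the entries to multiples of $\delta$, and call the result $\boldsymbol\zeta_a$. To each $a$ we attach a \emph{group} of $N$ new variables $u_i$, where $i=(a,j)$ and $1\le j\le N$. Define
\begin{gather*}
\psi_a(\y)=\|\y-h\boldsymbol\zeta_a\|^2,\qquad\phi_i(\y)=\ell\Big(\frac{\psi_a(\y)}{w^2}-4+\frac jN\Big),\qquad\kappa(\y)=\frac hq,\\
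W(\y,\bu)=\sum_i\Big(\frac\kappa3u_i^3+\frac{\phi_i}2u_i^2\Big),\qquad F(\y,\bu)=G(\y)+W(\y,\bu).
\end{gather*}
The polynomial $F$ is even and quartic in $\bv=(\y,\bu)$, and $\|F\|_+\le O(1/q)+\tO(\ell/w^2)\le1/10$.

On $Y$ we have $1\lesssim\kappa\le1$ and $\phi_i\ge-4\ell$. Since $\|\nabla\psi_a\|\lesssim\sqrt{\psi_a}$ and $\phi_i+5\ell\ge\ell(\psi_a/w^2+1)$, we also have
\begin{equation}\label{phi}
|\phi_i|+\|\nabla\phi_i\|+\|\nabla^2\phi_i\|\lesssim\ell/w^2,\qquad\|\nabla\phi_i\|\lesssim(\phi_i+5\ell)/w .
\end{equation}
We say that group $a$ is \emph{near} $\y\in Y$ if $\psi_a(\y)\le5w^2$. By Lemma \ref{L:valley}(a), this implies $|s(\y)-\bar s_a|\lesssim w$. So only $\tO(1)$ groups are near $\y$. All members of the other groups have $\phi_i\ge\ell$.

We first estimate $F$ at one point, then analyze one iteration, and finally count iterations. Subscripts $y$ and $u$ denote blocks of vectors and derivatives. For $\y\in Y$ put
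\[
e=F(\y,\bu)-\Gamma(s(\y)),\qquad S=\sum_i\big(u_i^3+(\phi_i+5\ell)u_i^2\big).
\]

\begin{Lemma}\label{L:point}
Let $\y\in Y$ and $\bu\ge0$. Then $e\ge W\ge-\tO(E/\Lambda)$. If moreover $e\le E$, the following hold.
\begin{enumerate}
\item[(a)] $d^2+S\lesssim E$ and $\|\bu\|^2\lesssim E/\ell\le\sqrt\delta$. In some group, all members have $\phi_i\le-2\ell$.
\item[(b)] $q^{-11}\delta\le\|\nabla F\|\lesssim\ell/\Lambda$ and $F_y=F_{yy}\bd+\tO(\delta)$.
\item[(c)] $F_{yy}\succeq-\frac12\ell I$, $\|F_{yu}\|\lesssim\delta^{2/3}$ and $\nabla^2F\succeq-5\ell I$.
\item[(d)] If $e\ge E/2$, then the cubic model at this point, with any $\sigma\le\sigma_{\max}$, satisfies $m(0)-\min m\ge\delta^{4/3}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For members of groups that are not near, $\phi_i\ge(\phi_i+5\ell)/6$. For the $\tO(N)$ other variables, write $\phi_i=(\phi_i+5\ell)-5\ell$ and use $5\ell u_i^2\le\frac\kappa6u_i^3+\tO(\ell^3)$. By \eqref{scales}, this gives
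\begin{equation}\label{coercive}
\min\{W,\ \bu^TW_u\}\ge q^{-C}S-\tO(E/\Lambda).
\end{equation}
Also $W\le S$, and $e-W\asymp d^2$ by Lemma \ref{L:valley}(b). The first assertion follows.

(a) The bound on $d^2+S$ follows from \eqref{coercive}, and $\ell\|\bu\|^2\le S$. Choose $a$ with $|s(\y)-\bar s_a|\le w$. We have $\|\bc'\|\le1/2$, and the $h$-coordinate of $\bc'$ is $\tO(\delta)$. So $\sqrt{\psi_a(\y)}\le w/2+\tO(d+\delta)\le w$, which gives $\phi_i\le-2\ell$ in this group.

(b), (c) By (a), \eqref{scales} and \eqref{phi},
\begin{gather*}
\|W_y\|\lesssim S/w\lesssim\delta/\Lambda^2,\qquad\|W_u\|\lesssim\sqrt S\lesssim\ell/\Lambda,\\
\|W_{yy}\|+\|W_{yu}\|\lesssim\ell\|\bu\|/w^2+\Big(\sum_iu_i^4\Big)^{1/2}\lesssim\delta^{2/3},
\end{gather*}
where we used $\sum_iu_i^4\le S^{4/3}$. The matrix $W_{uu}$ is diagonal, with entries $2\kappa u_i+\phi_i\ge-4\ell$. Now apply Lemma \ref{L:valley}(b) with $d\lesssim\ell/\Lambda$.

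(d) Here $d^2+S\gtrsim E$. Let $\p$ be the tangent vector with $\bar\p=(\bd,\bu)$. By Lemma \ref{L:valley}(b) and \eqref{coercive},
\[
\g^T\p=\nabla G^T\bd+\bu^TW_u+W_y^T\bd\gtrsim E .
\]
By \eqref{chart} and the estimates above, $\|\p\|\lesssim\delta^{1/4}$ and
\[
\p^TB\p\lesssim d^2+\delta^{2/3}d\|\bu\|+S+\ell\|\p\|^2\lesssim E .
\]
Hence $m(0)-m(-\delta^{1/4}\p)\ge q^{-C}\delta^{1/4}E-\tO(\delta^{3/2})\ge\delta^{4/3}$.
\end{proof}

\begin{Lemma}\label{L:step}
Suppose that the iterate $\x_k=(\y,\bu,t)$ satisfies
\begin{equation}\label{good}
\begin{gathered}
\y\in Y,\quad|s_k-s_0|\le1/(4\delta),\quad\bu>0,\quad e_k\le E,\quad\sigma_k\ge\tau,\\
\text{and every group has a member with }u_i\le\delta^2 .
\end{gathered}
\end{equation}
Let $\p_k$ be exact and write $\x_{k+1}=(\y^+,\bu^+,t^+)$. Then the following hold.
\begin{enumerate}
\item[(a)] $\y^+\in Y$ and $\delta|s_{k+1}-s_k|\lesssim\delta^2/\ell+\delta^{1/4}(f_k-f_{k+1})$.
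\item[(b)] $\lambda_k\ge\ell$, $\|\alpha_k\p_k\|\lesssim\delta^{1/4}$ and $\bu^+>0$.
\item[(c)] The members of a group that have $u_i\le\delta^2$ satisfy $u_i^+\le\delta^{-2}u_i$, with at most one exception. There is no exception unless the group is near $\y$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $\p=\p_k$, $\bar\p=(\p_y,\p_u)$, $\alpha=\alpha_k$, $\xi=\|\alpha\p\|$ and $\nu=\lambda_k-\mu$. By Lemma \ref{L:point}(b), $|\mu|\lesssim\ell/\Lambda$. By \eqref{chart}, the conditions \eqref{opt} become
\begin{equation}\label{opt2}
(\nabla^2F+\nu M)\bar\p=-\nabla F,\qquad\nabla^2F+\nu M\succeq0 .
\end{equation}

\emph{The shift and the trial step.} Some variable has both $\phi_i\le-2\ell$ and $u_i\le\delta^2$. Its diagonal entry $2\kappa u_i+\phi_i+\nu(1+u_i^2/t^2)$ is nonnegative. Hence $\nu\ge3\ell/2$ and $\lambda_k\ge\ell$.

If $\nu\ge10\ell$, then the matrix in \eqref{opt2} is $\succeq5\ell I$, so $\|\p\|\le\|\nabla F\|/\ell$. Otherwise $\|\p\|=\lambda_k/\sigma_k\le11\ell/\tau$. In both cases
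\begin{equation}\label{trial}
\|\p\|\lesssim1/\Lambda .
\end{equation}
Since $\sigma_k\le\sigma_{\max}$, this also gives $\nu\le1$.

\emph{Motion along the valley.} By Lemma \ref{L:point}(b), the $y$-rows of \eqref{opt2} read
\[
(F_{yy}+\nu M_{yy})(\p_y+\bd)=\nu M_{yy}\bd+\tO(\delta)-(F_{yu}+\nu\y\bu^T/t^2)\p_u .
\]
The matrix on the left is $\succeq\frac\nu2I$. We have $d\le\delta/\ell$ and $\|F_{yu}\|/\ell+\|\bu\|\le\delta^{1/8}$. Therefore
\begin{equation}\label{py}
\|\p_y\|\lesssim\delta/\ell+\delta^{1/8}\|\p\| .
\end{equation}
The formula for $R_\x$ gives
\[
\|\y^+-\y\|\le\alpha\|\p_y\|+\xi^2\lesssim\delta/\ell+\delta^{1/8}\xi+\xi^2 .
\]
By \eqref{trial} and Lemma \ref{L:valley}(a), $\y^+\in Y$, and $|s_{k+1}-s_k|$ obeys the same bound. Now
\[
\delta^{9/8}\xi\le\delta^2/\ell+\delta^{1/4}\ell\xi^2,\qquad\delta\xi^2\le\delta^{1/4}\ell\xi^2,
\]
and $\ell\xi^2\lesssim f_k-f_{k+1}$ by Lemma \ref{L:basic}(c). This proves (a). With \eqref{excess} we obtain
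\begin{equation}\label{excess2}
e_{k+1}\le e_k-\tfrac12(f_k-f_{k+1})+\tO(\delta^2/\ell).
\end{equation}

\emph{The new variables.} Put $D_i=2\kappa u_i+\phi_i+\nu$. The row of $u_i$ in \eqref{opt2} is
\[
D_i(u_i+p_i)=u_i(\kappa u_i+\nu-\omega_i),\qquad\omega_i=(\nabla\phi_i+u_i\nabla\kappa)^T\p_y+\nu\,\bv^T\bar\p/t^2 .
\]
By \eqref{trial} and \eqref{py}, both $\|\p_y\|$ and $|\bv^T\bar\p|$ are $\lesssim\delta^{1/8}$. With \eqref{phi} and $\nu\ge\ell$, this gives $|\omega_i|\le(\kappa u_i+\nu)/2$.

Since $|u_i+p_i|\le1$, it follows that $|D_i|\ge\nu u_i/2>2\nu u_i^2$. On the other hand, $D_i\ge-2\nu u_i^2$ by \eqref{opt2}. Hence $D_i>0$, and
\begin{equation}\label{update}
u_i^+=\frac{4u_i}{4+\xi^2}\Big(1-\alpha+\alpha\theta_i-\frac{\xi^2}4\Big),\qquad\theta_i=\frac{\kappa u_i+\nu-\omega_i}{D_i}.
\end{equation}
By \eqref{phi}, $D_i\lesssim(\kappa u_i+\nu)/w^2$. So $w^2\lesssim\theta_i\le3/D_i$.

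To prove that $\bu^+>0$, we first bound $\xi$. Formula \eqref{update} gives $u_i^+\ge-u_i$. So the negative entries of $\bu^+$, if there are any, contribute at least $-\sum_i(u_i^3+2\ell u_i^2)\ge-2S$ to $W(\y^+,\bu^+)$. The other entries contribute at least $-\tO(E/\Lambda)$, by the first assertion of Lemma \ref{L:point}. Thus $e_{k+1}\ge-\tO(E)$, and \eqref{excess2} gives $\ell\xi^2\lesssim f_k-f_{k+1}\lesssim E$. Hence $\xi^2\lesssim\sqrt\delta$. In particular $\xi^2<\min\{1,\theta_i\}$, so $u_i^+>0$ by \eqref{update}. This proves (b).

Finally, consider the members of one group that have $u_i\le\delta^2$. Their values $\phi_i$ differ pairwise by at least $\ell/N=\delta/\Lambda$. So their values $D_i$, which are positive, differ pairwise by at least $\delta/(2\Lambda)$. At most one of them is below $\delta/(2\Lambda)$. None is if the group is not near, because then $D_i\ge\ell$. All the others satisfy $u_i^+\le\max\{1,\theta_i\}u_i\le6\Lambda u_i/\delta\le\delta^{-2}u_i$. This proves (c).
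\end{proof}

\begin{Theorem}\label{T:free}
Fix $\gamma_0\in(0,1)$, let $q$ be large, and put $T=\delta^{-3/2}/\Lambda^3$. Apply ACRCET with exact steps to the tensor of $F=G+W$, starting from $\y_0=\bc(s_0)$ and $u_i=\delta^{2T+2}$ for all $i$. If $\sigma_{k+1}\ge\min\{\gamma_0\sigma_k,\tau\}$ for all $k$, then $\|\g_k\|\ge q^{-11}\delta/2$ for all $k\le T$.
\end{Theorem}
\begin{proof}
By Lemma \ref{L:point}(b), it suffices to prove \eqref{good} for all $k\le T$. It holds for $k=0$, and $e_0\le E/2$. Suppose that it holds at the times $0,\dots,k$, where $k<T$. Then Lemma \ref{L:step} applies to all these iterations. In particular $\y_{k+1}\in Y$ and $\bu_{k+1}>0$. We check the other four conditions.

Summing Lemma \ref{L:step}(a) and using $|f|\le1$, we get
\[
\delta|s_{k+1}-s_0|\lesssim T\delta^2/\ell+\delta^{1/4}\lesssim1/\Lambda .
\]

The parameter can decrease only after a full iteration. In that case Lemma \ref{L:step}(b) gives $\sigma_k=\lambda_k/\|\p_k\|\gtrsim\ell\delta^{-1/4}$, so $\gamma_0\sigma_k\ge\tau$. Hence $\sigma_{k+1}\ge\tau$ in all cases.

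By Lemma \ref{L:basic}(a), any $K=O(q)$ consecutive iterations so far include a full one. By \eqref{excess2}, an iteration raises $e$ by at most $\iota=\tO(\Lambda^2\delta^{3/2})$. By Lemma \ref{L:point}(d), a full iteration that starts with $e\ge E/2$ lowers $e$ by at least $\frac12\eta_1\delta^{4/3}-\iota\ge K\iota$. Lemma \ref{L:seq} gives $e_{k+1}\le E$.

It remains to find a small member in each group $a$. At every time $k'\le k$ at which the group is near,
\[
|f_{k'}-\Gamma(\bar s_a)|\lesssim\delta w+E\lesssim\delta w .
\]
By Lemma \ref{L:basic}(c), every full iteration $k'<k$ satisfies
\[
f_{k'}-f_{k'+1}\gtrsim\ell\|\p_{k'}\|^2\gtrsim\ell\|\g_{k'+1}\|\gtrsim\ell\delta .
\]
Since $f$ decreases monotonically, the number of times at which the group is near is $\lesssim K(w/\ell+1)\lesssim N/\Lambda$. This is less than $N$. So some member of the group has never been an exception in Lemma \ref{L:step}(c). At time $k+1$ its value is at most $\delta^{2T+2-2(k+1)}\le\delta^2$. The induction is complete.
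\end{proof}

\section{Tensors arising from hypergraphs}
In this section we reproduce the runs of Section 4 exactly on adjacency tensors.

\begin{Definition}[Adjacency tensor \cite{CD}]
The adjacency tensor $\A(H)$ of a 4-uniform hypergraph $H$ has the entry $1/6$ at $(i_1,i_2,i_3,i_4)$ if $\{i_1,i_2,i_3,i_4\}$ is an edge, and the entry $0$ otherwise. We call $\A(H)/\|\A(H)\|$ the \emph{normalized} adjacency tensor.
\end{Definition}

\begin{Lemma}\label{L:hyper}
Let $\F$ be a symmetric tensor of order $4$ and dimension $m$ with $\|\,|\F|\,\|\le1/10$. Suppose that $D\F$ has integer entries for a positive integer $D$. Then there are a 4-partite 4-uniform hypergraph $H$ with $n=48mD$ vertices, a linear isometry $J:\R^m\to\R^n$ and a number $\beta\in[1/2,2]$ with the following properties. For the normalized adjacency tensor and every unit vector $\x\in\R^m$,
\[
f(J\x)=\beta(\F\x^4-1).
\]
At $J\x$, the gradient lies in the range of $J$. The matrix $B$ leaves this range invariant and is positive definite on its orthogonal complement.
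\end{Lemma}
\begin{proof}
Let $\mathcal P$ be the symmetric tensor with $\mathcal P\x^4=\F\x^4-\|\x\|^4$. The tensor of $\|\x\|^4$ has entries in $\{0,\frac13,1\}$. Its contraction with two copies of a unit vector $\x$ is $\frac13I+\frac23\x\x^T$. By Banach's theorem,
\begin{equation}\label{Pbounds}
\|\,|\mathcal P|\,\|\le1.1,\qquad\mathcal P\x^4\le-0.9,\qquad\mathcal P\x^2\prec0 .
\end{equation}
Put $Q=6D$. For each index $\mathbf i=(i_1,i_2,i_3,i_4)$, the number $n_{\mathbf i}=Q|\mathcal P_{\mathbf i}|/2$ is an integer between $0$ and $Q$.

The vertices of $H$ are the quadruples
\[
(c,i,\chi,l)\in\{1,2,3,4\}\times\{1,\dots,m\}\times\{\pm1\}\times\mathbb Z_Q .
\]
Four vertices $(c,i_c,\chi_c,l_c)$, $c=1,2,3,4$, form an edge if
\[
\chi_1\chi_2\chi_3\chi_4=\operatorname{sign}\mathcal P_{\mathbf i}\qquad\text{and}\qquad l_1+l_2+l_3+l_4\in\{1,\dots,n_{\mathbf i}\}\pmod Q .
\]
Define $(J\x)_{(c,i,\chi,l)}=\chi x_i/\sqrt{8Q}$, and write $\A=\A(H)$.

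We compute the entry of $\A(J\x)^2$ at the vertices $(c,i,\chi,l)$ and $(c',i',\chi',l')$. It is $0$ if $c=c'$. Otherwise, for given indices $j,j'$ in the other two parts, an edge can be completed by $2$ choices of signs and $Qn_{ii'jj'}$ choices of residues. So the entry is
\[
\frac13\sum_{j,j'}2Qn_{ii'jj'}\,\chi\chi'\operatorname{sign}(\mathcal P_{ii'jj'})\frac{x_jx_{j'}}{8Q}=\frac Q{24}\chi\chi'(\mathcal P\x^2)_{ii'} .
\]
Consider the subspace of vectors with entries $\chi(\bb_c)_i$, where $\bb_1,\dots,\bb_4\in\R^m$. The matrix $\A(J\x)^2$ vanishes on its orthogonal complement. It acts as $\frac{Q^2}4\mathcal P\x^2$ when all $\bb_c$ are equal, that is, on the range of $J$. It acts as $-\frac{Q^2}{12}\mathcal P\x^2$ on each $\bb_c$ when $\sum_c\bb_c=0$. In particular, $\A(J\x)^4=\frac{Q^2}4\mathcal P\x^4<0$. The claims on the gradient and on $B$ now follow from \eqref{gB} and \eqref{Pbounds}.

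It remains to estimate $\beta=Q^2/(4\|\A\|)$. We have just seen that $\|\A\|\ge0.9\,Q^2/4$. For the upper bound, let $\mathbf z\in\R^n$ be a unit vector, and let $(\bb_c)_i$ be the norm of its block $(c,i)$. The edges with index $\mathbf i$ are the solutions of $n_{\mathbf i}$ equations in the group $\{\pm1\}\times\mathbb Z_Q$, which has order $2Q$. For one equation, apply the Cauchy--Schwarz inequality to two of the blocks, and the inequality $\|\cdot\|_1\le\sqrt{2Q}\,\|\cdot\|$ to the other two. This bounds the sum of the edge monomials by $2Q\prod_c(\bb_c)_{i_c}$ in absolute value. Hence
\[
|\A\mathbf z^4|\le4Q^2\sum_{\mathbf i}|\mathcal P_{\mathbf i}|\prod_c(\bb_c)_{i_c}\le4.4\,Q^2\prod_c\|\bb_c\|\le1.1\,Q^2/4 ,
\]
because $\sum_c\|\bb_c\|^2=1$.
\end{proof}

\begin{Theorem}\label{T:main}
There is an absolute constant $C$ with the following property. Fix the parameters of ACRCET and constants $\sigma_{\min}>0$ and $\gamma_0\in(0,1)$. For every sufficiently small $\epsilon>0$ there are 4-uniform hypergraphs $H_1$ and $H_2$, with $O(\log^{10}(1/\epsilon))$ and at most $\epsilon^{-C}$ vertices respectively, and an initial point for each, such that ACRCET behaves as follows on the Z-eigenvalue problems of their normalized adjacency tensors.
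\begin{enumerate}
\item[(a)] On $H_1$, every run with exact or Krylov steps and $\sigma_k\ge\sigma_{\min}$ has
\[
k_\epsilon\ge\epsilon^{-3/2}/\log^C(1/\epsilon).
\]
\item[(b)] On $H_1$, some run with admissible steps and $\sigma_k\ge\sigma_0$ has
\[
k_\epsilon\ge\epsilon^{-2}/\log^C(1/\epsilon).
\]
\item[(c)] On $H_2$, every run with exact steps that obeys \eqref{rule} has
\[
k_\epsilon\ge\epsilon^{-3/2}/\log^C(1/\epsilon).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $q$ be the largest even integer with $q^{-12}2^{-q}>\epsilon$. Then $q=\Theta(\log(1/\epsilon))$, $\delta\asymp\epsilon$ and $\sqrt\epsilon\ge2\tau$. Apply Lemma \ref{L:hyper} to the tensors of $G$ and of $G+W$. For the first we have $m=2q+4$ and may take $D=24q^9$. For the second, $m$ and $D$ are bounded by fixed powers of $1/\delta$. As initial points, take the images under $J$ of those in Theorems \ref{T:floor} and \ref{T:free}.

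At a point in the range of $J$, Krylov steps lie in this range. So do exact steps, by \eqref{opt} and the positive definiteness of $B$ on the complement. The map $R_\x$ keeps the next iterate in the range. Hence such a run is the image of a run for $\F$ with parameters $\sigma_k/\beta$, and its gradient norms are $\beta$ times those for $\F$. Conversely, $J$ maps admissible steps for $\F$ to admissible steps for the hypergraph.

Theorems \ref{T:floor} and \ref{T:free} therefore give $\|\g_k\|\ge q^{-11}\delta/4>\epsilon$ for the stated numbers of iterations. Since $\Lambda$ is bounded by a fixed power of $q$, the proof is complete.
\end{proof}

By Proposition \ref{P:upper}, none of the three exponents can be increased. For (c), note that a rule with a fixed positive lower bound obeys \eqref{rule} when $\epsilon$ is small.

The hypergraphs are 4-partite, so changing the sign of the coordinates in one part turns $f$ into $-f$. The theorem thus applies to the search for the largest Z-eigenvalue as well as the smallest. Multiplying the quartic forms by $\|\x\|^{r-4}$ leaves $f$ unchanged, and gives the same bounds for general symmetric tensors of every even order $r\ge4$.

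\section{Conclusion}
When the regularization parameter has a fixed positive lower bound, the worst case iteration count of ACRCET for Z-eigenvalues has exponent $3/2$ with exact steps and exponent $2$ with admissible steps. Both exponents are attained on 4-uniform hypergraphs of polylogarithmic size. With exact steps, no update rule that obeys \eqref{rule} lowers the exponent $3/2$.

Several cases remain open. Our initial points are prescribed, and the one in Theorem \ref{T:free} has exponentially small coordinates, so we make no claim about random starts or floating point arithmetic. We have not treated H-eigenvalues, or inexact steps with a vanishing parameter. Finally, ACRCET allows $\sigma_k$ to fall far below $\sqrt\epsilon$ in a single iteration, which \eqref{rule} excludes. The bound \eqref{trial} can then fail, and the curvilinear search may test points on the far side of the sphere. We do not know whether such rules can improve the exponent.

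\end{document}
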